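\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm, thmtools, thm-restate, mathtools, enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}[1]{\{0,1\}^{#1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gi}{\nabla_{\!\infty}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnpoly}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\ldeg}{ldeg}
\DeclareMathOperator{\len}{len}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Tight Lower Bounds on the Depth of Real ReLU Neural Networks\\ with Few Pieces per Neuron via Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

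\begin{abstract}
We prove a logarithmic depth lower bound for ReLU networks with arbitrary real weights and arbitrary width. If the function fed into each neuron has polynomially many convex linear pieces, then $\Omega(\log n)$ hidden layers are needed to compute the maximum of $n$ numbers. Some assumption is unavoidable, since two hidden layers were recently shown to suffice in general. We determine the whole trade-off between these two extremes. With $n^\beta$ pieces per neuron, the optimal depth is $\Theta(1+\log n/\log\beta)$. With $k$ hidden layers, some neuron must have at least $2^{n^{1/(k-1)}-1}$ pieces; this is exact for $k=2$ and tight up to a logarithmic factor in the exponent for every fixed $k$. The proof records the gradients of a network along $2^n$ curves and bounds the degree of the resulting functions on the Boolean cube by means of decision trees.
\end{abstract}

\section{Introduction}

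On a compact domain, one hidden layer is enough to approximate any continuous function \citep{cybenko,hornik}. The role of depth becomes more delicate when a function has to be represented \emph{exactly}. Networks with rectified linear units (ReLU) represent precisely the continuous piecewise linear (CPWL) functions \citep{arora}. By a theorem of \citet{wangsun}, the depth needed for all CPWL functions on $\R^n$ is the depth needed for the single function
\[
	f_n(x)\coloneqq\max\{0,x_1,\dots,x_n\}.
\]
A tournament of pairwise maxima computes $f_n$ with $\lceil\log_2(n+1)\rceil$ hidden layers. \citet{hbds} conjectured that no network of any width does better.

\citet{hhl} confirmed the conjecture for integer weights, using the parity of normalized volumes of lattice polytopes. They suggested that another invariant might take the place of parity and handle real weights. \citet{ahm} obtained logarithmic bounds for weights whose denominators avoid a fixed prime. For unrestricted weights, however, the conjecture turned out to be false \citep{bbhsy}. After further progress by \citet{ruess}, it failed in the strongest possible way: two hidden layers suffice for every $n$ \citep{bhrsy,tallavarjula,zimmermann}.

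This might suggest that the logarithm was only an arithmetic accident. But there is a second difference between the tournament and the new shallow networks. The function $f_n$ has $n+1$ linear pieces, and every intermediate function in the tournament has at most $n^2$. The shallow networks build functions with exponentially many pieces, almost all of which cancel in the output. Is this detour necessary? How much depth can real weights save if the intermediate functions are not much more complicated than the target?

\subsection{Our Results}

We answer both questions. A function $g\colon\R^n\to\R$ \emph{has at most $B$ pieces} if $\R^n$ is the union of at most $B$ full-dimensional convex polyhedra, with pairwise disjoint interiors, on each of which $g$ is affine. Let $\ReLU_n(k,B)$ be the set of functions on $\R^n$ computed by a ReLU network with $k$ hidden layers in which the pre-activation of every hidden neuron, viewed as a function of the network input, has at most $B$ pieces.

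Weights and biases are arbitrary real numbers and the width is unbounded. The condition concerns each neuron separately, after all cancellations in its pre-activation have taken place. Different neurons may use unrelated partitions, and the network as a whole may have any number of activation regions. All logarithms are to base $2$.

\begin{restatable}{theorem}{thmdepth}\label{thm:depth}
	For $n\geq2$ and real $\beta\geq2$, let $K(n,\beta)$ be the least $k$ with $f_n\in\ReLU_n(k,n^\beta)$. Then
	\[
		\frac{\log n}{100\log\beta}\ \leq\ K(n,\beta)\ \leq\ 2+\frac{5\log n}{\log\beta}.
	\]
	If $\beta=\beta(n)$ tends to infinity and $\beta=n^{o(1)}$, then $K(n,\beta)=(1+o(1))\log n/\log\beta$.
\end{restatable}

For constant $\beta$, this says that the conjecture of \citet{hbds} is correct up to a constant factor for all networks with polynomially many pieces per neuron. To our knowledge, it is the first logarithmic lower bound that allows unbounded width and real weights of both signs.

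At the other end of the range we obtain a statement about \emph{every} shallow network for the maximum.

\begin{restatable}{theorem}{thmpieces}\label{thm:pieces}
	For $n,k\geq2$, let $B(n,k)$ be the least $B$ with $f_n\in\ReLU_n(k,B)$. Then
	\[
		2^{\,n^{1/(k-1)}-1}\ \leq\ B(n,k)\ \leq\ (2n+2)^{2\lceil n^{1/(k-1)}\rceil}.
	\]
	Moreover, $B(n,2)=2^{n-1}$.
\end{restatable}

So an exponential detour is forced at every constant depth, and the known two-layer construction is exactly optimal in this respect. The bounds are close enough to separate each depth from the next.

\begin{restatable}{corollary}{corhierarchy}\label{cor:hierarchy}
	For every fixed $k\geq2$ and all sufficiently large $n$, we have $\log B(n,k)\geq(\log B(n,k+1))^{1+1/k}$.
\end{restatable}

Our last result uses the language of Newton polytopes. Let $\Delta^n=\conv\{0,e_1,\dots,e_n\}$, and let $\nnpoly_k$ be the class of real polytopes that arise from points by $k$ rounds of pairwise convex hulls and Minkowski sums (Section~\ref{sec:newton}). The function $f_n$ is computable with $k$ hidden layers if and only if $P+\Delta^n=Q$ has a solution $P,Q\in\nnpoly_k$ \citep[Thm.~3.35]{diss}.

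\begin{restatable}{theorem}{thmnewton}\label{thm:newton}
	If $k\geq1$ and $P,Q\in\nnpoly_k$ satisfy $P+\Delta^n=Q$, then $Q$ has at least $2^{n/(2^k-1)}$ vertices.
\end{restatable}

In particular, a solution with polynomially many vertices needs $k\geq\log n-\log\log n-O(1)$. Here even the leading constant of the original conjecture is correct.

\subsection{Outline of the Argument}

The invariant that replaces parity is the degree of a polynomial on the Boolean cube. For each of the $2^n$ sign patterns, follow the curve $(\pm\tau^n,\pm\tau^{n-1},\dots,\pm\tau)$ to infinity and record the gradient that a CPWL function $g$ eventually has there. This gives a map $\gi g\colon\cube n\to\R^n$ that depends linearly on $g$. Linear combinations therefore cannot raise its degree, whatever the width and the weights. For $f_n$ the degree is $n$. The curves are chosen so that a half-space sees only one of the signs. As a consequence, the pieces of $g$ become \emph{subcubes} on which $\gi g$ is constant (Lemma~\ref{lem:gradient}).

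It remains to understand what a ReLU does to the degree. The new degree exceeds the largest degree of a level set of $\gi g$ by at most one. In general, level sets can have far higher degree than the map itself, as $\eps_1+\dots+\eps_n$ shows. But if the map has degree $d$ and is constant on the parts of a partition into $B$ subcubes, then it has a decision tree of depth $d\log B$ (Proposition~\ref{prop:basic}). This yields the lower bound in Theorem~\ref{thm:pieces}.

For polynomial $B$, a loss of $\log B$ per layer only gives depth $\Omega(\log n/\log\log n)$. To reach $\Omega(\log n)$, we reduce the loss to $O(1+\log B/\log d)$ for large $d$ (Proposition~\ref{prop:sharp}). We fix most variables by a random procedure under which a given level set keeps full degree. Two things happen at once. Each surviving subcube disagrees with a common reference point in only few coordinates. And the degree of the map shrinks in proportion to the number of variables, because its monomials lie in a small family of small sets. The decision tree argument is then applied to the restricted map.

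\subsection{Beyond Counting Pieces}\label{sec:beyond}

Our theorems bound the number of pieces per neuron. They do not bound the number of neurons, and we do not resolve whether $f_n$ has networks of constant depth and polynomial size. The $2^n$ curves alone cannot decide that question. The function
\[
	\sum_{i=1}^n\max\Bigl\{0,\ x_i-\sum_{j<i}\max\{0,x_j\}\Bigr\}
\]
needs only two hidden layers and $O(n)$ neurons, and it has the same gradients at infinity as $f_n$.

Convexity of the pieces is also essential for our proof. We do not know whether Theorem~\ref{thm:depth} remains true if one only counts the distinct affine functions that occur in a pre-activation.

In other respects the lower bounds are flexible. Skip connections do not affect the proofs. Any CPWL activation function $\R\to\R$ may be used, because it is an affine combination of ReLUs applied to shifts and reflections of the same pre-activation.

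\subsection{Further Relations to Previous Work}

Two other kinds of assumptions have led to depth bounds with real weights. For networks that conform to the braid fan, \citet{ghl} prove that $\Omega(\log\log n)$ hidden layers are necessary; they also track a degree on the Boolean lattice. Their assumption prescribes \emph{where} neurons may bend, while ours limits \emph{how often}, and neither implies the other. Sign restrictions on the weights, as in monotone and input convex networks, are studied by \citet{valerdi} and \citet{bbhry}. These rule out cancellation, which we allow.

The arithmetic cost of two hidden layers is investigated by \citet{cheng}. For the number of neurons, \citet{safran} proves superlinear lower bounds at every fixed depth.

Counting pieces is a classical tool for depth separation \citep{montufar,telgarsky}. There, the target has too many pieces for a small shallow network. Our situation is the reverse: the target has $n+1$ pieces, and a shallow network is forced to create many more.

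Several ingredients have precedents. Alternating sums along a flag are closely related to Hadwiger's invariants of polytopes \citep{jessenthorup}. Similar operations are applied to CPWL functions by \citet{kps}, \citet{bhrsy} and \citet{zimmermann}. Section~\ref{sec:lists} adapts standard arguments from query complexity \citep{beals,midrijanis,twxz}, together with the observation that a small cover by subcubes contains a large subcube \citep{eh}. The idea of a random restriction that adaptively preserves full degree is taken from \citet{cdl}. Our upper bounds combine the identity of \citet{zimmermann} with the recursive substitution used by \citet{ruess}.

\section{Preliminaries}

Throughout, $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{0,t\}$.

\subsection{ReLU Neural Networks}

A ReLU network with $k$ hidden layers consists of finitely many neurons in layers $1,\dots,k$; the input coordinates are the outputs of layer $0$. The \emph{pre-activation} $g$ of a neuron in layer $j$ is an affine function of the outputs of layer $j-1$, and the neuron outputs $\sigma\circ g$. The network computes an affine function of the outputs of layer $k$. We regard all of these as functions of the input $x\in\R^n$. They are CPWL, that is, they are continuous and have finitely many pieces.

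The lower bounds are self-contained. For the upper bounds we need the two-layer theorem in the following explicit form, which is contained in the dictionary theorem of \citet{zimmermann}.

\begin{theorem}[\citealp{zimmermann}]\label{thm:twolayers}
	For $r\geq3$, the function $\max\{z_1,\dots,z_r\}$ is a real linear combination of finitely many functions of the form
	\[
		\sigma\Bigl(\ell(z)+\sum_{e=1}^{s}\sigma(z_{i_e}-z_{j_e})\Bigr),
	\]
	where $\ell$ is linear, $i_e,j_e\in[r]$ and $0\leq s\leq r-2$.
\end{theorem}

\subsection{Subcubes \& Degrees}

A \emph{subcube} of $\cube n$ is obtained by fixing some coordinates and leaving the others free. Its \emph{codimension} is the number of fixed coordinates. Every map $F\colon\cube n\to\R^m$ is a unique multilinear polynomial with coefficients in $\R^m$, and $\deg F$ is its degree. Equivalently, write
\[
	F=\sum_{S\subseteq[n]}\widehat F(S)\chi_S,\qquad \chi_S(y)=(-1)^{\sum_{i\in S}y_i};
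\]
then $\deg F$ is the largest $|S|$ with $\widehat F(S)\neq0$. Constant maps have degree $0$. We use three standard facts. The degree of a product is at most the sum of the degrees. The degree does not increase if each variable is replaced by a constant, a variable $u_j$, or a negated variable $1-u_j$. Finally, for $n\geq1$, we have $\deg F=n$ if and only if the \emph{alternating sum} $\sum_y\chi_{[n]}(y)F(y)$ is nonzero.

The \emph{level degree} of $F$ is
\[
	\ldeg F\coloneqq\max_{v\in\R^m}\ \deg\ind[F=v].
\]
Since $F=\sum_v v\cdot\ind[F=v]$, we have $\deg F\leq\ldeg F$. Suppose that $F$ has a \emph{decision tree} of depth $D$, that is, $F(y)$ can be determined by adaptively querying at most $D$ coordinates of $y$. Then every level set is a disjoint union of subcubes of codimension at most $D$, so $\ldeg F\leq D$.

We say that $F$ \emph{has at most $B$ cells} if $\cube n$ can be partitioned into at most $B$ subcubes on each of which $F$ is constant. This property passes to restrictions of $F$ to subcubes.

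\subsection{Gradients at Infinity}

For $\eps\in\cube n$ and $\tau>0$, let $\gamma_\eps(\tau)\in\R^n$ be the point with coordinates
\[
	\gamma_\eps(\tau)_i=(2\eps_i-1)\,\tau^{\,n+1-i}.
\]
For $v\in\R^n\setminus\{0\}$, let $i$ be the first index with $v_i\neq0$. Put $\lambda_v(\eps)=\eps_i$ if $v_i>0$, and $\lambda_v(\eps)=1-\eps_i$ if $v_i<0$. The $i$-th term dominates $v^\top\gamma_\eps(\tau)$, so as $\tau\to\infty$,
\begin{equation}\label{eq:halfspace}
	v^\top\gamma_\eps(\tau)\ \longrightarrow\
	\begin{cases}
		+\infty&\text{if }\lambda_v(\eps)=1,\\
		-\infty&\text{if }\lambda_v(\eps)=0.
	\end{cases}
\end{equation}

\begin{lemma}\label{lem:gradient}
	Let $g\colon\R^n\to\R$ be CPWL. For each $\eps$, the gradient $\nabla g(\gamma_\eps(\tau))$ exists and is constant for all large $\tau$. Denote its value by $\gi g(\eps)$. Then the following hold.
	\begin{enumerate}[(i)]
		\item The map $g\mapsto\gi g$ is linear, and $\gi g$ is constant if $g$ is affine.
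		\item If $g$ has at most $B$ pieces, then $\gi g$ has at most $B$ cells.
		\item $\deg\gi(\sigma\circ g)\leq\ldeg\gi g+1$.
		\item $\deg\gi f_n=n$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	A piece of $g$ is an intersection of finitely many half-spaces $\{x\mid v^\top x\geq c\}$ with $v\neq0$. By \eqref{eq:halfspace}, the curve $\gamma_\eps$ eventually stays in the interior of the piece if $\lambda_v(\eps)=1$ for all of these half-spaces. Otherwise it eventually stays outside the piece. The set of all $\eps$ of the first kind is a subcube or empty. The pieces cover $\R^n$ and have disjoint interiors, so these sets partition $\cube n$. This shows that $\gi g$ is well defined and proves (ii). Statement (i) is immediate.

	For (iii), let $v=\gi g(\eps)$, so that $g(x)=v^\top x+c$ on the piece that eventually contains $\gamma_\eps$. If $v=0$, then $\sigma\circ g$ is constant on this piece. If $v\neq0$, then \eqref{eq:halfspace} gives $\gi(\sigma\circ g)(\eps)=\lambda_v(\eps)\,v$. Hence
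	\[
		\gi(\sigma\circ g)=\sum_{v\neq0}v\cdot\lambda_v\cdot\ind[\gi g=v],
	\]
	and each $\lambda_v$ has degree one.

	For (iv), note that $\gi f_n(0)=0$, and otherwise $\gi f_n(\eps)=e_i$ for the first $i$ with $\eps_i=1$. So the coordinates of $\gi f_n$ add up to $1-\prod_{i=1}^n(1-\eps_i)$, which has degree $n$.
\end{proof}

\subsection{Newton Polytopes}\label{sec:newton}

Let $\nnpoly_0$ consist of all points of $\R^n$. Let $\nnpoly_{k+1}$ consist of all finite Minkowski sums of polytopes $\conv(P\cup P')$ with $P,P'\in\nnpoly_k$. These are the real analogues of the classes used by \citet{hhl}, whose connection to networks goes back to \citet{znl}.

The support function of a polytope $P$ is $h_P(x)=\max_{v\in P}v^\top x$. It satisfies $h_{P+P'}=h_P+h_{P'}$ and $h_{\Delta^n}=f_n$. As pieces of $h_P$ we can take the normal cones of the vertices. By the proof of Lemma~\ref{lem:gradient}, $\gi h_P(\eps)$ is a vertex of $P$, namely the unique maximizer of $v^\top\gamma_\eps(\tau)$ over $P$ for large $\tau$. Moreover, every nonempty level set of $\gi h_P$ is a subcube.

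\section{Bounding the Degree of Level Sets}\label{sec:level}

This section is purely combinatorial. Its goal is the following pair of statements about a map $F\colon\cube n\to\R^m$.

\begin{restatable}{proposition}{propbasic}\label{prop:basic}
	If $F$ has at most $B$ cells, then $\ldeg F\leq\lfloor\log B\rfloor\cdot\deg F$.
\end{restatable}

\begin{restatable}{proposition}{propsharp}\label{prop:sharp}
	Let $b\geq2$ be an integer and let $d\geq b^4$ be real. If $F$ has at most $2^b$ cells and $\deg F\leq d$, then
	\[
		\ldeg F\ \leq\ 100\,d\,\Bigl\lceil\frac{4b}{\log d}\Bigr\rceil.
	\]
\end{restatable}

A sum of $t$ monomials of degree $d$ in disjoint sets of variables has at most $(d+1)^t$ cells and level degree $td$. So the form of the second bound cannot be improved.

\subsection{Decision Lists}\label{sec:lists}

For $y\in\cube n$ and $Z\subseteq[n]$, let $y\oplus Z$ be the result of flipping the coordinates in $Z$. A \emph{list of length $R\geq1$} in $F$ consists of a point $y$, disjoint nonempty sets $Z_1,\dots,Z_R\subseteq[n]$ and values $v_1,\dots,v_R$ such that $v_R\neq F(y)$ and
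\[
	F\Bigl(y\oplus\bigcup_{j\in J}Z_j\Bigr)=v_{\min J}\qquad\text{for all nonempty }J\subseteq[R].
\]
Let $\len F$ be the greatest length of a list in $F$, with $\len F=0$ if $F$ is constant. With a list we associate the map
\begin{equation}\label{eq:listmap}
	G(u)=F\Bigl(y\oplus\bigcup_{j\colon u_j=1}Z_j\Bigr),\qquad u\in\cube R.
\end{equation}

\begin{lemma}\label{lem:len}
	$\len F\leq\deg F$.
\end{lemma}

\begin{proof}
	The map $G$ in \eqref{eq:listmap} arises from $F$ by substituting constants, variables and negated variables, so $\deg G\leq\deg F$. Consider its alternating sum. For each $j<R$, the points $u$ whose first nonzero coordinate is $u_j$ have the same value and cancel in pairs upon flipping $u_R$. What remains is $F(y)-v_R\neq0$. Hence $\deg G=R$.
\end{proof}

\begin{lemma}\label{lem:tree}
	Suppose that on every subcube, $F$ can be made constant by fixing at most $t$ further coordinates. Then $\ldeg F\leq t\cdot\len F$.
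\end{lemma}

\begin{proof}
	We describe a decision tree that works in rounds. Let $K_0=\cube n$. As long as $F$ is not constant on $K_{j-1}$, perform round $j$ as follows. Choose a subcube $C_j\subseteq K_{j-1}$, obtained by fixing at most $t$ further coordinates, on which $F$ has a constant value $v_j$. Query these coordinates, and let $K_j\subseteq K_{j-1}$ be the subcube consistent with the answers.

	Suppose that round $R$ is performed on some input. It suffices to find a list of length $R$. The map $F$ is not constant on $K_{R-1}$, so we can pick $y,y'\in K_{R-1}$ with $F(y)\neq F(y')$. Let $Z_R$ be the set of coordinates in which they differ, and redefine $v_R\coloneqq F(y')$. For $j<R$, let $Z_j$ consist of the coordinates queried in round $j$ whose answers disagree with $C_j$. This set is nonempty, since otherwise $K_j=C_j$ and the procedure would have stopped. The sets $Z_1,\dots,Z_R$ are disjoint.

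	Let $J\subseteq[R]$ be nonempty with $j=\min J<R$, and flip all $Z_i$ with $i\in J$ in $y$. The coordinates queried before round $j$ do not change. Among those queried in round $j$, exactly the ones in $Z_j$ change. So the resulting point lies in $C_j$ and has value $v_j$. For $J=\{R\}$ the resulting point is $y'$. We have found a list of length $R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
	Every subcube $K$ is covered by at most $B$ cells. One of them contains at least a $1/B$ fraction of $K$, and so fixes at most $\lfloor\log B\rfloor$ of the free coordinates of $K$. Lemma~\ref{lem:tree} gives
	\begin{equation}\label{eq:basic}
		\ldeg F\leq\lfloor\log B\rfloor\cdot\len F,
	\end{equation}
	and Lemma~\ref{lem:len} completes the proof.
\end{proof}

\subsection{Saving a Logarithm}

A random restriction need not lower the degree of a polynomial at all. The next lemma will imply that it does so for maps with few cells.

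\begin{lemma}\label{lem:containers}
	Let $b\geq1$ be an integer, let $d\geq b$, and let $N\leq bd$. Suppose that $F\colon\cube N\to\R^m$ has at most $2^b$ cells and degree at most $d$. Then there is a family $\mathcal I$ of at most $2^{2b^2}$ subsets of $[N]$, each of size at most $9d$, such that every $S$ with $\widehat F(S)\neq0$ is contained in a member of $\mathcal I$.
\end{lemma}

\begin{proof}
	For a cell $C$, let $X_C$ be its set of fixed coordinates and let $y_C$ be any of its points. The indicator function of $C$ equals $2^{-|X_C|}\sum_{S\subseteq X_C}\chi_S(y_C)\chi_S$. Hence
	\begin{equation}\label{eq:fourier}
		\widehat F(S)=\sum_C 2^{-|X_C|}\,F(y_C)\,\chi_S(y_C)\,\ind[S\subseteq X_C].
	\end{equation}
	Let $\mathcal I$ consist of all sets of size at most $9d$ that are intersections of at most $b$ of the sets $X_C$; the empty intersection is $[N]$. Then $|\mathcal I|\leq(2^b+1)^b\leq2^{2b^2}$.

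	Fix $S$ with $\widehat F(S)\neq0$ and start with $I=[N]$. While some cell satisfies $S\subseteq X_C$ and $|I\setminus X_C|\geq d$, replace $I$ by $I\cap X_C$. This happens at most $N/d\leq b$ times, and $I$ always contains $S$. It remains to show that the final set $I$ has size at most $9d$.

	Let $r=|I\setminus S|$, and identify the subsets $A\subseteq I\setminus S$ with the points of $\cube r$. Choose a coordinate of $\R^m$ in which $\widehat F(S)$ is nonzero, and let $\psi(A)$ be that coordinate of $\widehat F(S\cup A)$. Thus $\psi$ is a nonzero real function on $\cube r$. We estimate the size $M$ of its support in two ways.

	By \eqref{eq:fourier}, only cells with $S\subseteq X_C$ contribute to $\psi$. Each contributes a constant multiple of
	\[
		A\ \longmapsto\ \chi_A(y_C)\cdot\ind[A\cap(I\setminus X_C)=\emptyset].
	\]
	As a function of $A$, the first factor is a character of $\cube r$. The second factor depends on fewer than $d$ coordinates, so it is a combination of at most $2^d$ characters. Therefore $\psi$ has at most $2^{b+d}$ nonzero Fourier coefficients. Each has absolute value at most $2^{-r}M\max|\psi|$, and the sum of their absolute values is at least $\max|\psi|$. This gives $M\geq2^{r-b-d}$, an instance of the uncertainty principle \citep{donohostark}.

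	On the other hand, $\psi(A)=0$ whenever $|A|>d$, so
	\[
		M\leq\sum_{j\leq d}\binom rj\leq2^d\sum_{j=0}^r\binom rj2^{-j}=2^d\,(3/2)^r.
	\]
	Together, $(4/3)^r\leq2^{b+2d}\leq8^d$. Since $(4/3)^8>8$, we get $r\leq8d$ and $|I|=|S|+r\leq9d$.
\end{proof}

We say that a subcube $C$ \emph{disagrees} with a point $z$ in coordinate $i$ if $C$ fixes this coordinate to $1-z_i$.

\begin{lemma}\label{lem:restriction}
	Let $h\colon\cube N\to\R$ have degree $N\geq1$, and let $0<p<1$. There is a random pair $(T,z)$ with $T\subseteq[N]$ and $z\in\cube N$ such that, with $K=\{y\mid y_i=z_i\text{ for all }i\notin T\}$, the following hold.
	\begin{enumerate}[(i)]
		\item The set $T$ contains each $i\in[N]$ independently with probability $p$.
		\item The restriction of $h$ to $K$ always has degree $|T|$.
		\item For every subcube $C$ and every integer $t\geq1$, the probability that $C$ meets $K$ and disagrees with $z$ in at least $t$ coordinates is at most $p^t$.
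	\end{enumerate}
\end{lemma}

\begin{proof}
	Process $i=1,\dots,N$ in turn, maintaining a subcube on which $h$ has nonzero alternating sum. Initially this is the whole cube. In step $i$, the alternating sum splits into the contributions of the two halves $y_i=0$ and $y_i=1$. Choose $z_i$ such that the half $y_i=z_i$ has a nonzero contribution. Then toss a fresh coin. With probability $p$, put $i$ into $T$ and leave the subcube unchanged; otherwise, pass to the half $y_i=z_i$. The final subcube is $K$, which proves (i) and (ii).

	Call step $i$ \emph{critical} if $C$ disagrees with $z$ in coordinate $i$. If $C$ meets $K$, then every critical step has put its index into $T$. Whether a step is critical is known before its coin is tossed. Hence the probability that there are at least $t$ critical steps, and that the first $t$ of them all put their index into $T$, is at most $p^t$.
\end{proof}

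\propsharp*

\begin{proof}
	Let $h=\ind[F=v]$ have degree $N=\ldeg F$. Pick a monomial of degree $N$ in $h$ and set all other variables to zero. This preserves the degree of $h$ and the hypotheses on $F$, so we may assume that the domain is $\cube N$. Proposition~\ref{prop:basic} gives $N\leq bd$. We may also assume $N\geq4d$, as otherwise there is nothing to prove. Put
	\[
		p=\frac{b^2}{d}\leq d^{-1/2},\qquad t=\Bigl\lceil\frac{4b}{\log d}\Bigr\rceil,\qquad s=50b^2.
	\]
	Take the family $\mathcal I$ from Lemma~\ref{lem:containers}, and draw $T$, $z$ and $K$ according to Lemma~\ref{lem:restriction}. Each of the following three statements fails with probability at most $1/4$.
	\begin{enumerate}[(a)]
		\item \emph{$|T|\geq pN/2$.} By Chebyshev's inequality, the failure probability is at most $4/(pN)\leq1/b^2$.
		\item \emph{$|I\cap T|<s$ for all $I\in\mathcal I$.} For a single $I$, the failure probability is at most $\binom{|I|}{s}p^s\leq(9edp/s)^s=(9e/50)^s\leq2^{-s}$. A union bound gives $2^{-48b^2}$.
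		\item \emph{Every cell that meets $K$ disagrees with $z$ in fewer than $t$ coordinates.} The failure probability is at most $2^bp^t\leq2^b\cdot2^{-2b}=2^{-b}$.
	\end{enumerate}
	Fix an outcome for which all three hold, and let $F'$ be the restriction of $F$ to $K$.

	On $K$, the character $\chi_S$ equals $\pm\chi_{S\cap T}$. So (b) implies $\deg F'\leq s$.

	Next, let $K'$ be any subcube of $K$. Let $y\in K'$ be the point that differs from $z$ in all free coordinates of $K'$, and let $C$ be the cell containing $y$. Every free coordinate of $K'$ that is fixed by $C$ is a coordinate in which $C$ disagrees with $z$. By (c), there are fewer than $t$ of them. Thus $F'$ can be made constant on $K'$ by fixing fewer than $t$ coordinates.

	Lemmas~\ref{lem:tree} and~\ref{lem:len} now give $\ldeg F'\leq ts$. The restriction of $h$ to $K$ is the indicator of a level set of $F'$ and has degree $|T|$. With (a) we obtain $pN/2\leq|T|\leq ts$, that is, $N\leq100\,dt$.
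\end{proof}

\section{Using Level Degree to Prove Depth Lower Bounds}\label{sec:final}

\subsection{One Layer at a Time}

Consider a network for $f_n$ with $k$ hidden layers and at most $B$ pieces per pre-activation. Let $d_j$ be the largest degree of $\gi g$, where $g$ ranges over the outputs of layer $j$. By Lemma~\ref{lem:gradient}\,(i) and~(iv), we have $d_0=0$ and $d_k\geq n$. If $g$ is a pre-activation in layer $j$, then $\gi g$ has degree at most $d_{j-1}$ by (i), and at most $B$ cells by (ii). Hence (iii) yields
\begin{equation}\label{eq:step}
	d_j\ \leq\ 1+\max\{\ldeg F\mid \deg F\leq d_{j-1}\text{ and $F$ has at most $B$ cells}\}.
\end{equation}

\begin{proposition}\label{prop:lower}
	Let $n\geq2$ and $f_n\in\ReLU_n(k,B)$.
	\begin{enumerate}[(i)]
		\item With $b=\lfloor\log B\rfloor$, we have $n\leq1+b+\dots+b^{k-1}$.
		\item Suppose that $B=n^\beta$ with $\beta\geq2$, and that $0<\delta\leq1/2$ satisfies $\lceil\beta\log n\rceil^4\leq n^\delta$. Then
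		\[
			k\ \geq\ \frac{(1-\delta)\log n}{\log(650\beta/\delta)}.
		\]
	\end{enumerate}
\end{proposition}

\begin{proof}
	By \eqref{eq:step} and Proposition~\ref{prop:basic}, we have $d_j\leq1+bd_{j-1}$. This proves (i).

	For (ii), let $b=\lceil\beta\log n\rceil\geq2$. For every $d\geq n^\delta$ we have $d\geq b^4$ and $b/\log d\leq(\beta+1)/\delta\leq3\beta/(2\delta)$. If $d_{j-1}\leq d$ for such a $d$, then \eqref{eq:step} and Proposition~\ref{prop:sharp} give
	\[
		d_j\leq1+100\,d\,(1+6\beta/\delta)\leq(650\beta/\delta)\,d,
	\]
	where we used $\beta/\delta\geq4$. Induction shows $n\leq d_k\leq n^\delta(650\beta/\delta)^k$.
\end{proof}

\subsection{Matching Constructions}

For a nonempty set $S\subseteq\{0,1,\dots,n\}$, write $m_S(x)=\max_{i\in S}x_i$, where $x_0=0$.

\begin{proposition}\label{prop:upper}
	Let $n\geq2$.
	\begin{enumerate}[(i)]
		\item $f_n\in\ReLU_n(2,2^{n-1})$.
		\item If $q\geq2$ is an integer and $n+1\leq2q^{k-1}$, then $f_n\in\ReLU_n(k,(2n+2)^{2q})$.
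		\item $f_n\in\ReLU_n(\lceil\log(n+1)\rceil,n^2)$.
	\end{enumerate}
\end{proposition}

\begin{proof}
	We use the identities $a=\sigma(a)-\sigma(-a)$ and $\max\{a,a'\}=\sigma(a-a')+\sigma(a')-\sigma(-a')$.

	For (i), apply Theorem~\ref{thm:twolayers} to $z=(0,x_1,\dots,x_n)$. Each pre-activation in the second layer is affine on the regions cut out by at most $n-1$ hyperplanes.

	For (ii), we show by induction on $j$ that $m_S\in\ReLU_n(j,(2n+2)^{2q})$ whenever $|S|\leq2q^{j-1}$. The two identities settle the case $j=1$. Now let $|S|\leq2q^j$. Write $S$ as a union of $2q$ nonempty sets $S_1,\dots,S_{2q}$, not necessarily disjoint, of size at most $q^{j-1}$. Put $z_i=m_{S_i}$. By induction, parallel networks with $j$ hidden layers compute all $z_i$ and all
	\[
		\sigma(z_i-z_{i'})=m_{S_i\cup S_{i'}}-z_{i'}.
	\]
	By Theorem~\ref{thm:twolayers} with $r=2q$, one more hidden layer computes $m_S=\max_iz_i$.

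	To count the pieces of a new pre-activation, classify the points $x$ by the smallest index attaining each of the maxima $z_i$, and by whether each of the at most $2q$ inner ReLUs has a nonnegative argument. There are at most $(n+1)^{2q}\,2^{2q}$ classes. Each is defined by weak and strict linear inequalities, and the pre-activation is linear on it. The closures of the full-dimensional classes serve as pieces.

	For (iii), use the tournament. Its pre-activations are of the form $\pm m_S$, or $m_S-m_{S'}$ with $S$ and $S'$ disjoint. They have at most $\max\{n+1,(n+1)^2/4\}\leq n^2$ pieces.
\end{proof}

\thmdepth*

\begin{proof}
	We start with the lower bound. Since $f_n$ is not affine, $K(n,\beta)\geq1$, so we may assume $\log n>100\log\beta$. Then $n>2^{100}$ and $\beta<n^{1/100}$. In this range $2\log n\leq n^{1/10}$, and thus $\lceil\beta\log n\rceil\leq2\beta\log n\leq n^{1/8}$. Proposition~\ref{prop:lower}\,(ii) with $\delta=1/2$, together with $1300\leq\beta^{11}$, gives
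	\[
		K(n,\beta)\geq\frac{\log n}{2\log(1300\beta)}\geq\frac{\log n}{24\log\beta}.
	\]

	For the upper bound, first let $\beta<12$. Proposition~\ref{prop:upper}\,(iii) gives $K(n,\beta)\leq1+\log n\leq1+4\log n/\log\beta$. Now let $\beta\geq12$ and $q=\lfloor\beta/6\rfloor\geq2$. As $2n+2\leq n^3$, we have $(2n+2)^{2q}\leq n^\beta$. Proposition~\ref{prop:upper}\,(ii) with $k=1+\lceil\log n/\log q\rceil$ shows
	\begin{equation}\label{eq:upper}
		K(n,\beta)\leq2+\frac{\log n}{\log\lfloor\beta/6\rfloor}.
	\end{equation}
	The claim follows because $\beta<6(q+1)\leq q^5$.

	Finally, suppose $\beta\to\infty$ and $\beta=n^{o(1)}$. The right-hand side of \eqref{eq:upper} is $(1+o(1))\log n/\log\beta$. For every fixed $\delta\in(0,1/2]$, Proposition~\ref{prop:lower}\,(ii) applies for large $n$ and gives $K(n,\beta)\geq(1-\delta-o(1))\log n/\log\beta$. Letting $\delta$ tend to zero finishes the proof.
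\end{proof}

\thmpieces*

\begin{proof}
	Let $b=\lfloor\log B(n,k)\rfloor$. Proposition~\ref{prop:lower}\,(i) gives $n\leq1+b+\dots+b^{k-1}\leq(b+1)^{k-1}$, which implies the lower bound. The upper bound is Proposition~\ref{prop:upper}\,(ii) with $q=\lceil n^{1/(k-1)}\rceil$. For $k=2$, the lower bound equals $2^{n-1}$ and is attained by Proposition~\ref{prop:upper}\,(i).
\end{proof}

\corhierarchy*

\begin{proof}
	By Theorem~\ref{thm:pieces}, the left-hand side is at least $n^{1/(k-1)}-1$ and the right-hand side is $O(n^{(k+1)/k^2}\log^2n)$. It remains to note that $(k+1)/k^2<1/(k-1)$.
\end{proof}

\subsection{Back to Newton Polytopes}

Nothing cancels in a Minkowski sum. For polytopes we can therefore track the length of lists directly and pay the factor $\log B$ only once. The following lemma is proved in the appendix.

\begin{restatable}{lemma}{lempolytope}\label{lem:polytope}
	For every $P\in\nnpoly_k$, we have $\len\gi h_P\leq2^k-1$.
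\end{restatable}

\thmnewton*

\begin{proof}
	Let $V$ be the number of vertices of $Q$. The normal fan of $Q$ refines that of its summand $P$, so $P$ has at most $V$ vertices, too. Hence $\gi h_P$ and $\gi h_Q$ have at most $V$ cells. By \eqref{eq:basic} and Lemma~\ref{lem:polytope}, both have level degree, and thus degree, at most $(2^k-1)\log V$. Their difference $\gi h_Q-\gi h_P=\gi f_n$ has degree $n$. So $n\leq(2^k-1)\log V$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2018)]{arora}
R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee.
\newblock Understanding deep neural networks with rectified linear units.
\newblock In \emph{ICLR}, 2018.

\bibitem[Averkov et~al.(2025)]{ahm}
G.~Averkov, C.~Hojny, and M.~Merkert.
\newblock On the expressiveness of rational {ReLU} neural networks with bounded depth.
\newblock In \emph{ICLR}, 2025. arXiv:2502.06283.

\bibitem[Bakaev et~al.(2025)]{bbhry}
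E.~Bakaev, F.~Brunck, C.~Hertrich, D.~Reichman, and A.~Yehudayoff.
\newblock On the depth of monotone {ReLU} neural networks and {ICNNs}.
\newblock arXiv:2505.06169, 2025.

\bibitem[Bakaev et~al.(2026)]{bbhsy}
E.~Bakaev, F.~Brunck, C.~Hertrich, J.~Stade, and A.~Yehudayoff.
\newblock Better neural network expressivity: subdividing the simplex.
\newblock In \emph{STOC}, 2026.

\bibitem[Beals et~al.(2001)]{beals}
R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf.
\newblock Quantum lower bounds by polynomials.
\newblock \emph{Journal of the ACM}, 48(4):778--797, 2001.

\bibitem[Brunck et~al.(2026)]{bhrsy}
F.~Brunck, C.~Hertrich, K.~Rue{\ss}, J.~Stade, and A.~Yehudayoff.
\newblock Two {ReLU} layers is all you need.
\newblock arXiv:2610.28587, 2026.

\bibitem[Chattopadhyay et~al.(2025)]{cdl}
A.~Chattopadhyay, Y.~Dahiya, and S.~Lovett.
\newblock Exact versus approximate representations of {B}oolean functions in the {De Morgan} basis.
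\newblock Preprint, 2025.

\bibitem[Cheng(2026)]{cheng}
P.~Cheng.
\newblock Integral multipliers and arithmetic obstructions for two-hidden-layer {ReLU} maxima.
\newblock arXiv:2611.27018, 2026.

\bibitem[Cybenko(1989)]{cybenko}
G.~Cybenko.
\newblock Approximation by superpositions of a sigmoidal function.
\newblock \emph{Mathematics of Control, Signals and Systems}, 2(4):303--314, 1989.

\bibitem[Donoho \& Stark(1989)]{donohostark}
D.~L. Donoho and P.~B. Stark.
\newblock Uncertainty principles and signal recovery.
\newblock \emph{SIAM Journal on Applied Mathematics}, 49(3):906--931, 1989.

\bibitem[Ehrenfeucht \& Haussler(1989)]{eh}
A.~Ehrenfeucht and D.~Haussler.
\newblock Learning decision trees from random examples.
\newblock \emph{Information and Computation}, 82(3):231--246, 1989.

\bibitem[Grillo et~al.(2025)]{ghl}
M.~Grillo, C.~Hertrich, and G.~Loho.
\newblock Depth-bounds for neural networks via the braid arrangement.
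\newblock In \emph{NeurIPS}, 2025. arXiv:2502.09324.

\bibitem[Haase et~al.(2023)]{hhl}
C.~Haase, C.~Hertrich, and G.~Loho.
\newblock Lower bounds on the depth of integral {ReLU} neural networks via lattice polytopes.
\newblock In \emph{ICLR}, 2023. arXiv:2302.12553.

\bibitem[Hertrich(2022)]{diss}
C.~Hertrich.
\newblock \emph{Facets of neural network complexity}.
\newblock Doctoral thesis, Technische Universit\"at Berlin, 2022.

\bibitem[Hertrich et~al.(2021)]{hbds}
C.~Hertrich, A.~Basu, M.~Di~Summa, and M.~Skutella.
\newblock Towards lower bounds on the depth of {ReLU} neural networks.
\newblock In \emph{NeurIPS}, 2021.

\bibitem[Hornik(1991)]{hornik}
K.~Hornik.
\newblock Approximation capabilities of multilayer feedforward networks.
\newblock \emph{Neural Networks}, 4(2):251--257, 1991.

\bibitem[Jessen \& Thorup(1978)]{jessenthorup}
B.~Jessen and A.~Thorup.
\newblock The algebra of polytopes in affine spaces.
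\newblock \emph{Mathematica Scandinavica}, 43:211--240, 1978.

\bibitem[Koutschan et~al.(2024)]{kps}
C.~Koutschan, A.~Ponomarchuk, and J.~Schicho.
\newblock Representing piecewise-linear functions by functions with minimal arity.
\newblock Preprint, 2024.

\bibitem[Midrijanis(2004)]{midrijanis}
G.~Midrijanis.
\newblock Exact quantum query complexity for total {B}oolean functions.
\newblock arXiv:quant-ph/0403168, 2004.

\bibitem[Mont\'ufar et~al.(2014)]{montufar}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio.
\newblock On the number of linear regions of deep neural networks.
\newblock In \emph{NeurIPS}, 2014.

\bibitem[Rue{\ss} et~al.(2026)]{ruess}
K.~Rue{\ss}, G.~Averkov, F.~Brunck, M.~Grillo, C.~Hertrich, G.~Loho, J.~Stade, M.~Stargalla, M.~Sun, and M.~Winter.
\newblock Shallower {ReLU} network representations via exact linear algebra.
\newblock arXiv:2607.21651, 2026.

\bibitem[Safran(2026)]{safran}
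I.~Safran.
\newblock A depth hierarchy for computing the maximum in {ReLU} networks via extremal graph theory.
\newblock In \emph{COLT}, 2026. arXiv:2601.01417.

\bibitem[Tallavarjula \& Rastegar(2026)]{tallavarjula}
Tallavarjula and Rastegar.
\newblock Two hidden layers suffice for exact {ReLU} representation.
\newblock Preprint, 2026.

\bibitem[Telgarsky(2016)]{telgarsky}
M.~Telgarsky.
\newblock Benefits of depth in neural networks.
\newblock In \emph{COLT}, 2016.

\bibitem[Tsang et~al.(2013)]{twxz}
H.~Y. Tsang, C.~H. Wong, N.~Xie, and S.~Zhang.
\newblock Fourier sparsity, spectral norm, and the log-rank conjecture.
\newblock In \emph{FOCS}, 2013.

\bibitem[Valerdi(2024)]{valerdi}
J.~L. Valerdi.
\newblock On minimal depth in neural networks.
\newblock arXiv:2402.15315, 2024.

\bibitem[Wang \& Sun(2005)]{wangsun}
S.~Wang and X.~Sun.
\newblock Generalization of hinging hyperplanes.
\newblock \emph{IEEE Transactions on Information Theory}, 51(12):4425--4431, 2005.

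\bibitem[Zhang et~al.(2018)]{znl}
L.~Zhang, G.~Naitzat, and L.-H. Lim.
\newblock Tropical geometry of deep neural networks.
\newblock In \emph{ICML}, 2018.

\bibitem[Zimmermann(2026)]{zimmermann}
J.~P. Zimmermann.
\newblock Two hidden layers suffice: the {Caterpillar Net}.
\newblock arXiv:2610.26795, 2026.

\end{thebibliography}

\appendix
\section{Additional Proofs}

\lempolytope*

\begin{proof}
	Write $F_P=\gi h_P$ and $\len P=\len F_P$. If $P$ is a point, then $\len P=0$. By induction on $k$, it suffices to prove
	\[
		\len(P+P')\leq\max\{\len P,\len P'\}
		\qquad\text{and}\qquad
		\len\conv(P\cup P')\leq\len P+\len P'+1.
	\]

	A vertex of $P+P'$ is in exactly one way the sum of a point of $P$ and a point of $P'$. So $F_{P+P'}=F_P+F_{P'}$ takes equal values at two points of the cube if and only if both $F_P$ and $F_{P'}$ do. Given a list $y,Z_1,\dots,Z_R$ in $F_{P+P'}$, the values of both summands at $y\oplus\bigcup_{j\in J}Z_j$ therefore depend only on $\min J$. At least one summand distinguishes $y$ from $y\oplus Z_R$, and that summand contains a list of length $R$. This proves the first inequality.

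	For the second, take a list of length $R$ in $F=F_{\conv(P\cup P')}$, and put $v_{R+1}=F(y)$ and $Z_{R+1}=\emptyset$. We claim that $v_1,\dots,v_{R+1}$ are pairwise distinct. The nonempty level sets of $F$ are subcubes, so the same holds for the map $G$ in \eqref{eq:listmap}. Suppose $v_i=v_j$ with $i<j$. The corresponding level set of $G$ contains all $u$ with $u_1=\dots=u_{i-1}=0$ and $u_i=1$, as well as a point with $u_1=\dots=u_i=0$. Being a subcube, it contains all $u$ with $u_1=\dots=u_{i-1}=0$. This forces $v_R=v_{R+1}$, contrary to the definition of a list.

	Each $v_j$ is a vertex of $\conv(P\cup P')$, so it lies in $P$ or in $P'$. Let $j_1<\dots<j_a$ be the indices with $v_j\in P$. Whenever $F(\eps)\in P$, this point is also the unique maximizer over $P$, so $F_P(\eps)=F(\eps)$. If $a\geq2$, it follows that the point $y\oplus Z_{j_a}$ and the sets $Z_{j_1},\dots,Z_{j_{a-1}}$ form a list in $F_P$, with values $v_{j_1},\dots,v_{j_{a-1}}$. In every case $a\leq\len P+1$. In the same way, at most $\len P'+1$ of the values lie in $P'$. Hence $R+1\leq\len P+\len P'+2$.
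\end{proof}

\end{document}
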